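\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,bm,parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Trade Networks and the Limits to Predicting\\ a Dominant Currency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We find a sharp limit to what a trade network can predict in the currency competition model of Kikuchi and Pham, with many heterogeneous issuers and interior currency allocations. If at least three currencies are active and one leads all others by more than half of the market, a centrality index identifies it. For any smaller constant, deciding which of two issuers attains such a lead in equilibrium is PSPACE-hard, even on a star network. Strengthening a single link can then pass dominance between the two a number of times exponential in the number of issuers. The same conclusions hold for two blocs of currencies when issuers differ only through an arbitrarily small home bias and their order of moves. These are worst-case results that use exponentially small payoff differences. With affine liquidity and cost functions, an approximate equilibrium can be computed in time polynomial in the input size and the inverse of the error.

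\vspace{1ex}
\noindent\textbf{Keywords:} dominant currency; trade network; sequential entry; computational complexity

\noindent\textbf{JEL Classification:} C63; C72; D85; F33.
\end{abstract}

\section{Introduction}

Debates about the future of the US dollar often start from trade statistics, on the premise that a country's position in world trade reveals the prospects of its currency. Kikuchi and Pham (2025), henceforth KP, give this premise a precise form. In their model, issuers decide one after another whether to internationalize a currency and how much liquidity to commit. Users on a trade network then divide their payments among the currencies on offer. With two issuers, low costs and an undirected network, the issuer with the more central home user obtains the larger share. KP state the same ranking for any number of issuers. They also give an example in which one additional link changes the leading currency.

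How far can such predictions be pushed when many issuers choose whether to enter? One might hope that Katz-Bonacich centrality, or some refinement of it, names the dominant currency, and that dominance changes hands only a few times as trade deepens. We show that the answer depends on the size of the dominant currency's lead, and that the dividing line is one half of the market. Like KP, we consider economies in which the users' allocations are interior.

Suppose that at least three currencies are active. If one of them leads every other by more than half of the market, its issuer has the highest centrality-weighted liquidity at full commitment. As one link grows, a lead of this size passes between two given currencies at most twice (Proposition \ref{prop:large}). Our main result is that both conclusions fail for every smaller constant (Proposition \ref{prop:main}). For any $\varepsilon>0$, it is PSPACE-hard to tell which of two issuers will lead by $\frac12-\varepsilon$ while the other stays out. Unless $\mathrm P=\mathrm{PSPACE}$, therefore, no statistic computable in polynomial time can replace centrality. Moreover, strengthening one link can reverse the positions of the two issuers exponentially many times.

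The difficulty is already present in the setting of KP's Corollary 1(ii), where each issuer has one home user, the home bias is common, and everything else is symmetric. However small the bias, it is PSPACE-hard to tell which of two disjoint blocs of currencies will settle almost all trade (Proposition \ref{prop:home}).

The mechanism is competition for a limited number of places. Fixed costs cap the number of currencies, and an entrant covers its cost only if its home user is central enough relative to those of the other entrants. Each issuer must thus foresee who will follow it. Our examples are worst cases, in which many small issuers make nearly tied entry decisions. Near ties are needed, because approximate equilibria can be found by dynamic programming (Proposition \ref{prop:dp}).

The users' side of our analysis is that of KP, who build on Ballester et al.\ (2006); see also Belhaj and Dero\"ian (2014). On the issuers' side, the idea that the threat of later entry can overturn intuitive comparative statics goes back to Bernheim (1984). G\"otz (2002) finds that the number of firms can be non-monotone in market size. Argenziano and Schmidt-Dengler (2012) show that an efficient order of entry, valid for two firms, fails for three. Dagaev (2026) refutes a conjectured outcome of sequential candidate entry with twelve players. These papers refute particular predictions, whereas our lower bound applies to every efficiently computable one.

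Subgame perfect equilibria are known to be PSPACE-hard to compute in scheduling and congestion games (Paes Leme et al., 2012) and in routing games (Ismaili, 2018). Players there choose among many machines or paths. Here they share one market and one cost function, and interact only through the number of entrants and a single sum, so a different construction is required. We start from the subset-sum game of Fearnley and Jurdzi\'nski (2013), which is based on Travers (2006). We know of no earlier complexity bound for the KP model.

Section \ref{sec:model} recalls the model and Section \ref{sec:eq} describes its equilibrium. Section \ref{sec:results} states the main results and explains the mechanism. Section \ref{sec:dp} treats approximate equilibria. All proofs are in the Appendix.

\section{A $T$-currency problem}\label{sec:model}

The model is that of KP (Section 5). Each user $i$ in a finite set $N$ settles a volume $m_i>0$, and $M=\sum_i m_i$. The trade network is a nonnegative matrix $\bm w$ with zero diagonal and spectral radius $r(\bm w)$.

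There are $T\ge2$ issuers, who move in a fixed order and observe earlier moves. Issuer $p$ either stays out or enters with a commitment $e_p\in[0,1]$. Entrants are called \emph{active}, and $S$ denotes the set of them. If $S$ is nonempty, the users then choose simultaneously. User $i$ picks $x_{ip}\ge0$ with $\sum_{p\in S}x_{ip}=m_i$ to minimize
\[
\sum_{p\in S}\Big[\frac\beta2x_{ip}^2-\sum_{j}w_{ij}x_{ip}x_{jp}-f_{ip}(e_p)x_{ip}\Big].
\]
The liquidity functions $f_{ip}$ are nonnegative, differentiable, concave and strictly increasing. An active issuer receives $X_p-kc(e_p)$, where $X_p=\sum_ix_{ip}$ and $k\ge0$. The common cost function $c$ is positive, differentiable, convex and strictly increasing. Staying out yields zero. We call these data an \emph{economy}.

\section{The equilibrium}\label{sec:eq}

\subsection{The users}

Suppose that $\beta>r(\bm w)$, and let $\bm\phi_p=(\beta\mathbb I-\bm w)^{-1}\bm f_p(e_p)$. KP's Euler equations have the solution
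\begin{equation}\label{eq:x}
x_{ip}=\frac1{|S|}\Big[m_i-\sum_{q\in S}(\phi_{iq}-\phi_{ip})\Big].
\end{equation}

\begin{definition}
An economy is interior if $\beta>r(\bm w)$ and the quantities \eqref{eq:x} are nonnegative for every nonempty $S$ and all commitments.
\end{definition}

This is the property for which KP take $\beta$ to be large.\footnote{We assume the property itself. The pairwise bound that KP offer as a sufficient condition does not ensure it for three currencies: if $\bm w=0$, $m_i=\beta=1$ and the liquidities are $1,1,0$, then \eqref{eq:x} gives $-1/3$.} Let $\bm\kappa=(\mathbb I-\bm w^\top/\beta)^{-1}\bm1$, which is KP's Katz-Bonacich centrality when the network is undirected. The \emph{centrality-weighted liquidity} of currency $p$ is
\[
z_p(e)=\frac1\beta\sum_{i}\kappa_if_{ip}(e).
\]

\begin{lemma}\label{lem:users}
In an interior economy, \eqref{eq:x} is the unique equilibrium among users, and
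\begin{equation}\label{eq:X}
X_p=\frac{M-\sum_{q\in S}z_q(e_q)}{|S|}+z_p(e_p).
\end{equation}
\end{lemma}

Adding the same constant to every $z_p$ leaves \eqref{eq:X} unchanged, so only relative liquidity matters to issuers.

\subsection{The issuers}

By an \emph{equilibrium} we mean a pure subgame perfect equilibrium of the issuers' game. One exists because the game has perfect information, finitely many moves, compact action sets and continuous payoffs (Harris, 1985). Our results hold for every equilibrium and need no tie-breaking rule.

\begin{definition}
In an outcome with at least three active currencies, the lead of $p\in S$ is $\min_{q\in S\setminus\{p\}}(X_p-X_q)/M$.
\end{definition}

The lower bounds use only economies of the following simple kind.

\begin{definition}
A star economy is an interior economy in which $\bm w$ is an undirected weighted star, every $m_i$ equals one, all $f_{ip}$ and $c$ are affine, and all parameters are rational.
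\end{definition}

Numbers are written in binary. PSPACE is the class of problems solvable with polynomial memory, and it contains NP. Distinguishing two cases is \emph{PSPACE-hard} if every problem in this class has a polynomial-time reduction that sends yes-instances to the first case and no-instances to the second.

\section{Theoretical results}\label{sec:results}

\subsection{Leads above one half}

\begin{proposition}\label{prop:large}
Consider interior economies.
\begin{itemize}
\item[(i)] If $p$ has a lead greater than $\frac12$ in some outcome, then $z_p(1)>z_q(1)$ for every other issuer $q$.
\item[(ii)] Vary the weight of one link, directed or undirected, and fix everything else. For any two currencies $a$ and $b$, there are no four increasing weights at which $a,b,a,b$ in turn have a lead greater than $\frac12$.
\end{itemize}
\end{proposition}

A currency with such a lead can thus be named by inverting one matrix. Neither the costs nor the order of moves need to be known.

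\subsection{Leads below one half}

Fix $\varepsilon\in(0,\frac14)$. Call the last two issuers $a$ and $b$, in that order, and consider two cases:
\begin{itemize}
\item[(A)] In every equilibrium, $a$ has a lead of at least $\frac12-\varepsilon$ and $b$ stays out.
\item[(B)] In every equilibrium, $b$ has a lead of at least $\frac12-\varepsilon$ and $a$ stays out.
\end{itemize}

\begin{proposition}\label{prop:main}
Fix any rational $\varepsilon\in(0,\frac14)$.
\begin{itemize}
\item[(i)] It is PSPACE-hard to distinguish star economies satisfying (A) from those satisfying (B).
\item[(ii)] There is a constant $C$ such that, for every integer $g\ge1$, there are $2^g$ star economies with at most $Cg$ issuers that differ only in the weight of one link, and in which (A) and (B) hold alternately as this weight increases.
\end{itemize}
Both statements remain true if we require $f_{ib}(e)\ge f_{ia}(e)$ for all $i$ and $e$, and $z_b(1)>z_a(1)$.
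\end{proposition}

Hence the constant $\frac12$ cannot be lowered in either part of Proposition \ref{prop:large}. In these economies the index always favors $b$, and no user finds $a$ more liquid. Issuer $a$ can still preempt $b$, but whether this pays depends on which small currencies have entered before it. Part (ii) rests on no conjecture from complexity theory. Each network in the sequence is strictly more integrated than the previous one in KP's sense, and each step moves almost half of all payments from one currency to the other.

\subsection{Home bias and centrality}

Proposition \ref{prop:main} gives two issuers special liquidity functions. We now remove this freedom and adopt the assumptions of KP's Corollary 1(ii).

\begin{definition}
An economy has common home bias $\mu>1$ if users and issuers are both indexed by $1,\dots,T$ and, for a single function $f$, we have $f_{pp}=\mu f$ and $f_{ip}=f$ for $i\ne p$.
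\end{definition}

Given disjoint sets of issuers $G_1$ and $G_2$, say that one of them \emph{prevails} if, in every equilibrium, its members together settle at least $(1-\varepsilon)M$ and no member of the other enters.

\begin{proposition}\label{prop:home}
Fix any rational $\mu>1$ and $\varepsilon\in(0,\frac14)$. Statements (i) and (ii) of Proposition \ref{prop:main} hold for star economies with common home bias $\mu$ and two designated sets $G_1,G_2$, when (A) is replaced by ``$G_1$ prevails'' and (B) by ``$G_2$ prevails.''
\end{proposition}

Proposition \ref{prop:home} concerns entry. It does not dispute the centrality ranking when costs are so low that every issuer enters. It shows that the ranking cannot be extended to an efficient rule for who enters, even a rule that gets market shares only roughly right, unless $\mathrm P=\mathrm{PSPACE}$. Along the sequences in both propositions the number of currencies stays constant, and only their identity changes.

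\subsection{Competition for seats}

Both results come from the following \emph{seat game}. There are $n$ seats, of which $d\ge1$ are occupied at the outset with total weight $x\ge0$, an integer. Players with positive integer weights $v_p$ move in order, and each may sit if a seat is free. Let $W$ be the final total weight, including $x$. A seated player \emph{gains} if $nv_p>W$, that is, if its weight exceeds the average per seat. Play is defined by backward induction: a player sits exactly when it would gain by doing so.

The last $n-d$ players form the \emph{reserve}. They have a common weight $V$, larger than $x$ and all other weights. Since $W\le x+(n-d)V<nV$, they take any seats that remain.

\textbf{Example}: Let $n=3$ and $d=1$, and let the weights be $10,3,3,18,18$. If the first player sits, both light players pass and a reserve player sits, so $W=x+28$. The first player therefore sits only if $x<2$. If it passes, the light players sit if and only if $x<3$. For $x=1,2,3$, the seated weights are $\{10,18\}$, $\{3,3\}$ and $\{18,18\}$.

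Such reversals can be chained. A \emph{subset-sum game} consists of lists $A_1,\dots,A_R$ of nonnegative integers, a quota $1\le g\le|A_R|$, an integer target $\tau$, and a starting value $\xi\in\{0,\dots,\tau\}$. Two contestants move alternately. In each round $t<R$, the mover picks one entry of $A_t$. In round $R$, the mover picks exactly $g$ entries of $A_R$, and wins if and only if $\xi$ and all picked entries add up to $\tau$. Deciding the winner is PSPACE-complete, already when $g=1$, $\xi=0$, $R$ is even and all lists have two entries (Fearnley and Jurdzi\'nski, 2013, Lemma 2).

\begin{lemma}\label{lem:seat}
Take a subset-sum game and integers $d\ge3g$ and $n\ge d+\sum_t|A_t|+2$. In time polynomial in $n$ and the size of the game, one can construct a seat game with $x=n\xi$, smallest player weight $y_1$, and disjoint groups of players $G_1,G_2$ such that:
\begin{itemize}
\item[(i)] If the first contestant loses, then $G_1$ takes all $n-d$ free seats and $W<ny_1$.
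\item[(ii)] If the first contestant wins, then $G_2$ takes at least $n-d-g$ seats, $G_1$ takes none, and $W\ge ny_1$.
\end{itemize}
The players and their weights do not depend on $\xi$. Their number $P$ depends on $n$ and $d$ only through $n-d$, and $n-d\le P\le(R+4)(n-d)$.
\end{lemma}

In the currency game, the fixed cost determines the number of seats and the home user's centrality determines the weight. One trade link controls $x$.

\section{A dynamic programming approach}\label{sec:dp}

KP solve the users' problem recursively. By \eqref{eq:X}, the issuers' game is recursive too, with the number of entrants and their total $z$ as the state. Call a pure strategy profile a \emph{$\delta$-equilibrium} if no issuer can gain more than $\delta M$ by deviating at any history.

\begin{proposition}\label{prop:dp}
For interior economies with affine $f_{ip}$ and $c$ and rational data, and rational $\delta\in(0,1)$, a $\delta$-equilibrium can be computed in time polynomial in the input size and $1/\delta$. Unless $\mathrm P=\mathrm{PSPACE}$, the outcome of a $\delta$-equilibrium cannot be computed in time polynomial in the input size and $\log(1/\delta)$.
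\end{proposition}

The first statement does not conflict with the lower bounds, because an approximate equilibrium may have a different dominant currency from the exact one.

\section{Conclusion}

In interior KP economies with at least three active currencies, centrality-weighted liquidity identifies any currency that leads by more than half of the market. Below that threshold, prediction is PSPACE-hard in the worst case, and integration along one link can reverse dominance exponentially often. The users' response is linear throughout, so the whole difficulty comes from sequential entry. Our constructions have many small issuers whose commitments barely affect liquidity. Whether the lower bounds persist when all active issuers choose commitments strictly between zero and one remains open.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma \ref{lem:users}]
Allocation \eqref{eq:x} is feasible, and the vector of marginal costs $(\beta\mathbb I-\bm w)\bm x_p-\bm f_p$ is the same for all $p\in S$. By convexity it is an equilibrium. Summing over users gives \eqref{eq:X}, since $\bm1^\top\bm\phi_p=z_p(e_p)$.

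Uniqueness follows from a standard contraction argument. User $i$'s best response is the Euclidean projection of $\beta^{-1}(f_{ip}+\sum_jw_{ij}x_{jp})_{p\in S}$ onto a simplex, and projections are nonexpansive. The vector $\bm D$ of the users' distances between two equilibria thus satisfies $\bm0\le\bm D\le\bm w\bm D/\beta$. As $r(\bm w)<\beta$, iteration gives $\bm D=\bm0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
(i) Fix $q\ne p$ and choose an active issuer $o\notin\{p,q\}$. By \eqref{eq:X}, $z_p(e_p)-z_o(e_o)>M/2$. Now consider the profile in which only $p,q,o$ are active, with commitments $e_p,1,e_o$. Interiority gives $X_o\ge0$ there, that is,
\[
[z_p(e_p)-z_o(e_o)]+[z_q(1)-z_o(e_o)]\le M .
\]
Hence $z_q(1)<z_p(e_p)\le z_p(1)$.

(ii) We have
\[
z_a(1)-z_b(1)=\frac{\bm1^\top\operatorname{adj}(\beta\mathbb I-\bm w)\,[\bm f_a(1)-\bm f_b(1)]}{\det(\beta\mathbb I-\bm w)} .
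\]
The denominator is positive when $\beta>r(\bm w)$. The link weight occupies at most two entries of $\bm w$, so the numerator is a polynomial of degree at most two in it. By (i), the four weights would require three sign changes.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seat}]
\emph{Construction.} Let $\Sigma$ be the sum of all entries of all lists. For $0\le t\le R+2$, put
\[
\theta_t=4n(1+\tau+\Sigma)(16n^2)^t .
\]
Set $g_R=g$, and $g_t=1$ for all other $t\in\{0,\dots,R+1\}$. For $1\le t\le R+2$, let $j_t=d+g_1+\dots+g_{t-1}$, which is less than $n$. Define the following multiples of $n$:
\[
Y_t=\tfrac54\theta_{t-1}\ \ (1\le t\le R),\qquad
Y_{R+1}=n\tau+\sum_{\ell=1}^Rg_\ell\theta_\ell,\qquad
Y_{R+2}=Y_{R+1}+\theta_{R+1}-n .
\]
The players move in groups $B_1,G_1,\dots,B_{R+2},G_{R+2}$, followed by the reserve with $V=\theta_{R+2}$.
\begin{itemize}
\item For $t\le R$, group $B_t$ has one player of weight $\theta_t+n\nu$ for each entry $\nu$ of $A_t$.
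\item Group $B_{R+1}$ has one player of weight $\theta_{R+1}$, and $B_{R+2}$ is empty.
\item Group $G_t$ has $n-j_t$ players of weight $y_t=\lfloor Y_t/j_t\rfloor+1$.
\end{itemize}
The claims about size and running time are immediate. The groups $B_t$ together are too small to fill the seats.

\emph{Estimates.} Since $Y_t<j_ty_t\le Y_t+n$, every multiple $Z$ of $n$ satisfies
\begin{equation}\label{eq:test}
Z<j_ty_t\iff Z\le Y_t .
\end{equation}
For $1\le t\le R+1$,
\begin{equation}\label{eq:small}
n+\theta_0+\sum_{1\le\ell<t}g_\ell\theta_\ell\le(n+2)\theta_{t-1}\le\theta_t/4 .
\end{equation}
The definitions and \eqref{eq:small} give $\theta_{t-1}\le Y_t$ and $Y_t+n\le(g_{t-1}+\frac12)\theta_{t-1}$ for all $1\le t\le R+2$. As $2g_{t-1}+1\le3g\le j_t<n$, we obtain
\begin{equation}\label{eq:y}
j_ty_t\le(g_{t-1}+\tfrac12)\theta_{t-1},\qquad \theta_{t-1}/n<y_t\le\theta_{t-1}/2 .
\end{equation}
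Members of $B_t$ and players after $G_t$ therefore weigh at least $\theta_t/n=16n\theta_{t-1}$. Members of $B_{t-1}$ and $G_t$ weigh at most $2\theta_{t-1}$, where $B_0$ is empty. In particular $y_1$ is the smallest weight, and:
\begin{itemize}
\item[($*$)] If a member of $B_t$ or a player after $G_t$ is seated, then no member of $B_{t-1}$ or $G_t$ gains.
\end{itemize}

\emph{Step 1.} Suppose that $G_t$ is reached with $j<n$ seats taken and total weight $Z$. We claim that $G_t$ takes all remaining seats if $j\ge j_t$ and $Z<jy_t$, and takes none otherwise.

By ($*$), a member who sits gains if and only if the last seat is taken within $G_t$ and $Z+(n-j)y_t<ny_t$. The first condition requires $j\ge j_t$, and the second says $Z<jy_t$. If either inequality fails, nobody sits. If both hold, induction on the number of free seats shows that a member sits whenever it and the members after it are enough to fill them.

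\emph{Step 2.} Call a position at the start of $B_t$ \emph{regular} if, for each $1\le\ell<t$, exactly $g_\ell$ members of $B_\ell$ and no members of $G_\ell$ are seated. Fix such a position with $t\le R+1$. Suppose that a nonempty set $J\subseteq B_t$ sits, bringing the total weight to $Z$, a multiple of $n$. By ($*$), nobody in $G_t$ sits. Call $J$ \emph{good} if
\[
|J|=g_t,\qquad Z\le Y_{t+1},\qquad\text{and nobody in $B_{t+1}$ sits in the continuation.}
\]
We claim that all members of $J$ gain if $J$ is good, and that none gains otherwise.

By ($*$), a member gains only if nobody in $B_{t+1}$ sits and $G_{t+1}$ takes all remaining seats. In that event $W<ny_{t+1}<n\theta_t$, so all members gain. Suppose, then, that nobody in $B_{t+1}$ sits, and apply Step 1 to $G_{t+1}$. If $|J|<g_t$, the condition $j\ge j_{t+1}$ fails. If $|J|=g_t+h$ with $h\ge1$, the other condition fails, because \eqref{eq:y} gives
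\[
Z\ge(g_t+h)\theta_t\ge(g_t+\tfrac12)\theta_t+h\theta_t/2\ge(j_{t+1}+h)y_{t+1}.
\]
If $|J|=g_t$, then by \eqref{eq:test} the group fills the seats exactly when $Z\le Y_{t+1}$. This proves the claim.

\emph{Step 3.} From a regular position, somebody in $B_t$ sits if and only if a good set exists, and the seated set is then good. Indeed, whoever sits gains, so a nonempty seated set is good by Step 2.

Conversely, let $J$ be good. We show by backward induction within $B_t$ that, if play has so far agreed with $J$, it produces a good set. This is trivial at the end of $B_t$. If the next player belongs to $J$, sitting produces a good set by induction, so it sits. If it does not belong to $J$, either it passes and the induction applies, or it sits, in which case it gains and the resulting set is good.

\emph{Step 4.} At a regular position with total weight $Z$, the member of $B_{R+1}$ sits if and only if $Z+\theta_{R+1}\le Y_{R+2}$, that is, $Z<Y_{R+1}$. Hence $J\subseteq B_R$ is good if and only if $|J|=g$ and the resulting total equals $Y_{R+1}$. This says that $\xi$ and the picked entries add up to $\tau$.

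For $t<R$ and $|J|=1$, the inequality $Z\le Y_{t+1}$ holds by \eqref{eq:small}. So $J$ is good if and only if nobody in $B_{t+1}$ sits afterward. By Step 3 and backward induction on $t\le R$, somebody in $B_t$ sits at a regular position if and only if the mover in round $t$ can force a win from the corresponding position of the subset-sum game.

If the first contestant loses, nobody in $B_1$ sits. Since $x\le Y_1$, group $G_1$ fills the seats and $W<ny_1$. If the first contestant wins, a good set of $g_1\le g$ players sits and $G_2$ fills the remaining seats. Then $W\ge\theta_1\ge ny_1$.
\end{proof}

\subsection*{From seats to currencies}

The proofs of Propositions \ref{prop:main} and \ref{prop:home} share a construction. Take a seat game from Lemma \ref{lem:seat} and $d'\in\{d-1,d\}$. There are $L=d'+P$ \emph{ordinary} issuers: first $d'$ \emph{incumbents}, and then the \emph{players} of the seat game in their order. Give the incumbents the weights
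\[
v_2=V+x/2,\qquad v_p=V\ \ (3\le p\le d'),\qquad v_1=\sum_{p=2}^Lv_p .
\]
Each is at least $V$, and their sum is $\sigma+x$ for a number $\sigma$ that does not depend on $x$.

There are $L$ users with $m_i=1$, so $M=L$. For a small $\eta>0$, the network is the star
\[
w_{1p}=w_{p1}=\beta\eta v_p\qquad(2\le p\le L).
\]
Only the link between users 1 and 2 depends on $x$, and it increases with $x$. For ordinary issuers, let $f(e)=1+\eta^2e$, $f_{pp}=\mu f$, and $f_{ip}=f$ for $i\ne p$. The constants $\mu$ and $\beta$ will not depend on the subset-sum game.

Below, $O(\eta)$ and $O(\eta^2)$ hide factors bounded by a fixed polynomial in $L$ and $V$, whose coefficients depend only on $\mu$ and $\varepsilon$. The bounds are uniform in $\xi$ and in all actions. We take $\eta=(LV)^{-C_0}$ for a large integer $C_0=C_0(\mu,\varepsilon)$. Then $\eta$ has polynomially many digits and does not depend on $\xi$. The $O(\eta)$ terms are negligible against $L^{-3}$, and the $O(\eta^2)$ terms against $\eta/L$.

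We have $r(\bm w)=O(\eta)<\beta$. The centralities are $\kappa_1=(1+\eta v_1)/(1-\eta^2\sum_{p\ge2}v_p^2)$ and $\kappa_p=1+\eta v_p\kappa_1$ for $p\ge2$. Thus $\kappa_p=1+\eta v_p+O(\eta^2)$ for all $p$. Put $\alpha=\eta(\mu-1)/\beta$ and $\bar z=(\sum_i\kappa_i+\mu-1)/\beta$. Every ordinary issuer then has
\begin{equation}\label{eq:z}
z_p(e)=\bar z+\alpha v_p+O(\eta^2).
\end{equation}
The common term $\bar z$ cancels in \eqref{eq:X}. As before, $W$ is $x$ plus the weights of the players who enter.

\begin{lemma}\label{lem:sim}
Suppose that the following hold whenever all incumbents enter and any issuers moving after the ordinary ones play an equilibrium of their subgame.
\begin{itemize}
\item[(a)] If more than $n-d$ players enter, each of them has a negative payoff.
\item[(b)] If exactly $n-d$ players enter, an active ordinary issuer $p$ has a positive payoff when $nv_p>W$ and $e_p=0$, and a negative payoff when $nv_p\le W$.
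\end{itemize}
Then in every equilibrium all incumbents enter, and the players who enter are those who sit in the seat game.
\end{lemma}

\begin{proof}
Consider the histories in which no incumbent has stayed out, at most $n-d$ players have entered, and no reserve player has passed up a free seat. Commitments are arbitrary. We show by backward induction that, from each such history, the remaining incumbents enter and the players follow the seat game.

If $n-d$ players have entered, the mover stays out by (a). Otherwise, entry with any commitment leads to another such history. By induction, the continuation follows the seat game and ends with exactly $n-d$ players, with a total $W$ that does not depend on the commitment. Staying out yields zero, so by (b) the mover enters if and only if $nv_p>W$. For incumbents and reserve players this always holds, since $v_p\ge V$. The chosen action thus leads to another history of the same kind, which completes the induction.
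\end{proof}

Part (i) of each proposition uses the hard subset-sum games with $g=1$ and $\xi=0$. Part (ii) uses the \emph{parity game}, in which $R=1$, the list $A_1$ consists of $2,4,\dots,2^g$ and $g$ zeros, and $\tau=2^{g+1}-1$. The sums of exactly $g$ entries are the even numbers from $0$ to $\tau-1$. As $\xi$ runs through $0,\dots,\tau$, the first contestant therefore wins exactly when $\xi$ is odd.

\begin{proof}[Proof of Proposition \ref{prop:home}]
Let $d'=d=3g$ and $n=\max\{d+\sum_t|A_t|+2,\lceil8g/\varepsilon\rceil\}$. There are no issuers besides the ordinary ones. Set
\[
\beta=\mu,\qquad c(e)=1+e,\qquad k=\frac{M-\alpha(\sigma-\frac12)}n>0 .
\]
Since $\phi_{ip}=f_{ip}/\beta+O(\eta)$, the sum in \eqref{eq:x} is at most $(\mu-1)/\mu+O(\eta)<1$. So this is a star economy with common home bias $\mu$.

Suppose that all incumbents enter. If $|S|>n$, each active issuer earns at most $M/|S|-M/n+O(\eta)<0$. If $|S|=n$, then by \eqref{eq:X} and \eqref{eq:z} issuer $p$ earns
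\begin{equation}\label{eq:pay}
\frac\alpha n\Big(nv_p-W-\frac12\Big)-k[c(e_p)-c(0)]+O(\eta^2).
\end{equation}
For a player, $nv_p-W$ is an integer. For an incumbent, it is at least $nV-W\ge1$. Hence Lemma \ref{lem:sim} applies.

In equilibrium each active currency settles $M/n+O(\eta)$, and $(d+g)/n\le\varepsilon/2$. By Lemma \ref{lem:seat}, $G_1$ prevails if the first contestant loses, and $G_2$ prevails otherwise. The construction takes polynomial time, which proves (i). For the parity game, $T\le5n$ is at most a constant multiple of $g$, and only one link depends on $\xi$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
\emph{Construction.} Let $\mu=2$, $\beta=4/\varepsilon$ and $s=(1-\varepsilon)/2\in(\frac38,\frac12)$. Fix $n-d=\sum_t|A_t|+2$, which determines $P\ge g$. Take $d=C_1P$ for a large integer $C_1=C_1(\varepsilon)\ge3$, and let $d'=d-1$. One seat is thus left for $a$ or $b$, who move after the ordinary issuers.

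We write $o(1)$ for terms that can be made arbitrarily small, uniformly over subset-sum games and actions, by taking $C_1$ and then $C_0$ large. In particular, $1/L=o(1)$, and $j/L=1+o(1)$ whenever $d-2\le j\le L+2$. This range includes $n$.

Put $\zeta=sL$ and $\rho=\zeta/(d-2)=s+o(1)$, and define
\[
h_a(e)=-\rho+(\zeta-\tfrac14+\rho)e,\qquad h_b(e)=-\rho+(\zeta+\rho)e .
\]
For $p\in\{a,b\}$, let $f_{1p}=f_{2p}=f$ and
\[
f_{ip}(e)=1+\frac{\beta h_p(e)+1}{L-2+\eta\sum_{q=3}^Lv_q}\qquad(3\le i\le L).
\]
These functions are positive, affine, strictly increasing and independent of $x$. The denominator equals $\sum_{i\ge3}\kappa_i+O(\eta^2)$, so
\[
z_p(e)=\bar z+h_p(e)+O(\eta^2)\qquad(p\in\{a,b\}).
\]
Also $f_{ib}\ge f_{ia}$ and $z_b(1)>z_a(1)$. Finally, let $k=1$, and let $c$ be affine with
\[
c(0)=\frac{M-\zeta-\alpha(\sigma-\frac12)}n,\qquad c(1)=c(0)+\zeta-\frac14+\frac1{4n}-\alpha y_1 .
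\]
Then $c(0)=1-s+o(1)>0$ and $c(1)>c(0)$.

\emph{Interiority.} For ordinary $q$, the quantity $\phi_{iq}-1/\beta$ equals $\varepsilon/4+O(\eta)$ if $q=i$, and $O(\eta)$ otherwise. For $q\in\{a,b\}$, it lies between $-(s+o(1))/L$ and $s+o(1)$. If $p$ is ordinary, the sum in \eqref{eq:x} is therefore at most $\varepsilon/4+2s+o(1)$. If $p\in\{a,b\}$, it is at most
\[
\varepsilon/4+s+o(1)+(L+1)(s+o(1))/L .
\]
Both bounds equal $1-3\varepsilon/4+o(1)<1$, so we have a star economy.

\emph{The last two moves.} Suppose that $j$ ordinary issuers are active, including all incumbents, so that $d-1\le j\le L$. If $p\in\{a,b\}$ enters and the other does not, its payoff is affine in $e$ and equals
\[
U_p(e)=\frac{M-h_p(e)}{j+1}+h_p(e)-c(e)+O(\eta).
\]
Since $j+1\ge d$, $n\ge d$ and $\zeta=(d-2)\rho$, its slope is at least
\[
\frac{d-1}d\Big(\zeta-\frac14+\rho\Big)-\Big(\zeta-\frac14+\frac1{4n}\Big)+O(\eta)\ \ge\ \frac\rho d+O(\eta)>0 .
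\]
Moreover $U_b(1)=\frac14+o(1)>0$. If $a$ stays out, $b$ therefore enters with $e_b=1$.

If $a$ enters with $e_a=1$, then $b$'s payoff from entry is affine in $e_b$. Up to $O(\eta)$, its values at $e_b=0$ and $e_b=1$ are
\begin{align*}
\frac{M-\zeta+\frac14+\rho}{j+2}-\rho-c(0)&=-s+o(1),\\
\frac{M-2\zeta+\frac14}{j+2}+\zeta-c(1)&=\frac14-s+o(1).
\end{align*}
Both are negative, so $b$ stays out.

For any $e_a$, equation \eqref{eq:X} shows that entry by $b$ lowers $X_a$ by $X_b/(j+1)\ge0$. The best payoff that $a$ can get by entering is thus $U_a(1)$, and only $e_a=1$ attains it. Consequently $a$ alone enters if $U_a(1)>0$, and $b$ alone enters if $U_a(1)<0$. In both cases the entrant commits fully.

\emph{The ordinary issuers.} If more than $n-d$ players enter, then $j\ge n$ and
\[
U_a(1)=\Big(M-\zeta+\frac14\Big)\Big(\frac1{j+1}-\frac1n\Big)+O(\eta)<0 .
\]
So $b$ enters, and each active ordinary issuer earns at most $(M-\zeta)(\frac1{j+1}-\frac1n)+O(\eta)<0$. This is condition (a) of Lemma \ref{lem:sim}.

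If exactly $n-d$ players enter, then $j=n-1$. Keeping the terms of order $\eta$ in \eqref{eq:X} gives
\[
U_a(1)=\frac\alpha n\Big(ny_1-W-\frac12\Big)+O(\eta^2).
\]
If $W<ny_1$, then $a$ enters. Every active ordinary issuer has $nv_p\ge ny_1>W$, and earns $\frac1{4n}+O(\eta)>0$ when $e_p=0$. If $W\ge ny_1$, then $b$ enters and the ordinary issuers' payoffs are given by \eqref{eq:pay}. Condition (b) holds in both cases.

\emph{The outcome.} By Lemmas \ref{lem:seat} and \ref{lem:sim}, in every equilibrium $a$ enters and $b$ stays out if the first contestant loses, and the reverse happens otherwise. There are $n\ge3$ active currencies, and the one of $a,b$ that enters has a lead of at least
\[
\frac{\zeta-\frac14+O(\eta)}L=s+o(1)\ge\frac12-\varepsilon .
\]
The construction takes polynomial time, which proves (i). For the parity game, $T=(C_1+1)P+1$ with $P\le5(2g+2)$, and only the link between users 1 and 2 depends on $\xi$. This proves (ii).
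\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dp}]
Interiority with two active currencies gives $|z_p(e)-z_q(e')|\le M$ for $p\ne q$. After subtracting a common constant, all values $z_p(e)$ therefore lie in $[0,2M]$. Round them down to multiples of $\delta M/2$ in \eqref{eq:X}, and leave the costs unchanged. Every payoff changes by less than $\delta M/2$, so an equilibrium of the rounded game is a $\delta$-equilibrium of the original one.

Each attainable rounded value of $z_p$ has a smallest commitment that produces it. This commitment is the cheapest, and it is easy to compute because $z_p$ is affine and increasing. Each issuer thus needs to compare only $O(1/\delta)$ actions. The mover, the number of entrants and their rounded total form a state with $O(T^3/\delta)$ values. Backward induction over these states proves the first statement.

For the second, take the economies in the proof of Proposition \ref{prop:home}. There, the payoffs in (a) and (b) of Lemma \ref{lem:sim} have absolute value at least $\alpha/(4n)$. The proof of that lemma therefore applies to every $\delta$-equilibrium with $\delta=\alpha/(8nM)$. Since $\log(1/\delta)$ is polynomial in the size of the subset-sum game, computing such an outcome in the stated time would decide the game in polynomial time.
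\end{proof}

\section*{References}

Argenziano, R. and P. Schmidt-Dengler (2012): ``Inefficient Entry Order in Preemption Games,'' \emph{Journal of Mathematical Economics}, 48.

Ballester, C., A. Calv\'o-Armengol, and Y. Zenou (2006): ``Who's Who in Networks. Wanted: The Key Player,'' \emph{Econometrica}, 74, 1403--1417.

Belhaj, M. and F. Dero\"ian (2014): ``Competing Activities in Social Networks,'' \emph{The B.E. Journal of Economic Analysis \& Policy}, 14.

Bernheim, B. D. (1984): ``Strategic Deterrence of Sequential Entry into an Industry,'' \emph{RAND Journal of Economics}, 15, 1--11.

Dagaev, D. (2026): ``Sequential Candidate Entry: A Counterexample to the Osborne--Kats Conjecture,'' arXiv:2611.10591.

Fearnley, J. and M. Jurdzi\'nski (2013): ``Reachability in Two-Clock Timed Automata is PSPACE-complete,'' arXiv:1302.3109.

G\"otz, G. (2002): ``Spatial Competition, Sequential Entry, and Technology Choice,'' Working Paper 0215, Department of Economics, University of Vienna.

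Harris, C. (1985): ``Existence and Characterization of Perfect Equilibrium in Games of Perfect Information,'' \emph{Econometrica}, 53, 613--628.

Ismaili, A. (2018): ``The Complexity of Sequential Routing Games,'' arXiv:1808.01080.

Kikuchi, T. and L. Pham (2025): ``Trade Networks and the Rise of a Dominant Currency,'' arXiv:2505.22080.

Paes Leme, R., V. Syrgkanis, and \'E. Tardos (2012): ``The Curse of Simultaneity,'' in \emph{Proceedings of the 3rd Innovations in Theoretical Computer Science Conference}.

Travers, S. (2006): ``The Complexity of Membership Problems for Circuits over Sets of Integers,'' \emph{Theoretical Computer Science}, 369, 211--229.

\end{document}
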